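# Efficient Distributed Mean Dimension Reduction with Many Heterogeneous Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a $d$-dimensional central mean subspace from $N=nm$ observations held on $m$ machines, each of which may have its own link function, variance function, and covariate distribution. We rewrite the semiparametric estimating equations in terms of pairwise differences, and obtain three distributed algorithms. When the links and covariate densities have $q$ derivatives, the first algorithm turns a root-$n$ consistent initial value into an estimate with error $O_p\{n^{-2^{t-1}}+N^{-1/2}+(Nn)^{-2q/(4q+d)}\}$ after $t$ rounds. Its optimization error improves on the order $n^{-(t+1)/2}$ known for identically distributed machines, and its statistical error is minimax optimal. The second attains the semiparametric efficiency bound if $N=o(n^{4q/d})$. We prove that otherwise no procedure attains the bound uniformly, even with pooled data. The third removes all restrictions on the number of machines when the covariate distribution is common and $4q>3d$.

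*Key words and phrases:* central mean subspace, distributed estimation, heterogeneity, pairwise differences, semiparametric efficiency.

## 1. Introduction

Large data sets are often assembled from many sources, such as hospitals or devices. The sources can be small, they seldom follow one distribution, and moving their records to one place may be impractical.

Mean dimension reduction (Cook and Li, 2002) describes a structure that such sources can share. For a response $Y$ and covariates $x\in\mathbb R^p$, it postulates a $p\times d$ matrix $\beta$ with

$$E(Y\mid x)=E(Y\mid \beta^{\mathrm T}x).\tag{1.1}$$

The smallest column space for which (1.1) holds is the central mean subspace. Moment methods recover it under conditions on the law of $x$ (Li and Duan, 1989), and forward regression recovers it by local smoothing (Xia et al., 2002). The semiparametric estimating equations of Ma and Zhu (2014) and Luo et al. (2014) can in addition attain the efficiency bound.

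For distributed data, one may average local estimates when the machines are few (Zhang et al., 2013), or communicate repeatedly when they are many (Jordan et al., 2019). Zhu, Xu and Zhu (2025), henceforth ZXZ, brought the second strategy to (1.1). For $m$ machines with $n$ identically distributed observations each, their Theorem 1 bounds the error after $t$ rounds by

$$O_p\{n^{-(t+1)/2}+N^{-1/2}\},\qquad N=nm.\tag{1.2}$$

It requires a root-$n$ consistent initial value and $n\ge N^c$ for some $c>0$. Each machine also smooths its own data. As we explain in Section 3.2, this confines the method to $N=o(n^{(4q-2)/d})$ when the nuisance functions have $q$ derivatives.

Heterogeneity has been approached from several sides. Xu et al. (2022) allow machine-specific links in inverse regression. Duan et al. (2022) and Gu and Chen (2023) treat finite-dimensional nuisance parameters, the latter with $m=o(N^{2/3})$. Li et al. (2026) combine the local smoothers of ZXZ with a penalty that lets the subspaces differ. Chen and Mukherjee (2026) pool orthogonal scores from tasks whose nuisance functions can each be estimated accurately, and Cai et al. (2026) relate the rate for a shared subspace to the geometry of the tasks. To our knowledge, it has not been determined how many machines are compatible with efficient estimation of (1.1) when each has its own nuisance functions. This is an infinite-dimensional version of the problem of Neyman and Scott (1948).

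We answer this question, and strengthen (1.2) in three respects. First, with heterogeneous machines and messages of the same order of length as in ZXZ, we obtain the error

$$O_p\{n^{-2^{t-1}}+N^{-1/2}+(Nn)^{-2q/(4q+d)}\}.\tag{1.3}$$

The last term is negligible throughout the range of ZXZ. Under global identifiability, we also dispense with the initial value, allow any $n\ge4$, and use a number of rounds that depends on neither $n$ nor $m$. Second, the last two terms of (1.3) form the minimax rate, and uniformly efficient estimation is possible if and only if $N=o(n^{4q/d})$. Third, if the machines share their covariate distribution, as in ZXZ, and $4q\ge3d$, then the last term can be removed for every $m$. Our smoothness condition on the covariates differs from that of ZXZ, and Section 3.2 compares the two.

Several of our tools are borrowed. Density weighting and pairwise differencing come from Powell et al. (1989) and Honoré and Powell (2005); see Cattaneo et al. (2025) for small bandwidths. The bias calculation is the one used for quadratic functionals (Bickel and Ritov, 1988; Giné and Nickl, 2008). We use split-sample instruments (Angrist and Krueger, 1995), optimally weighted moments (Chamberlain, 1987), aggregated and compressed Newton matrices (Huang and Huo, 2019; Safaryan et al., 2022), and Le Cam's discretization (van der Vaart, 1998, Section 5.7). The lower bound adapts the correlated perturbations of Robins et al. (2009) to many machines.

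Section 2 introduces the pairwise equations. Section 3 proves (1.3), Section 4 treats efficiency and the lower bounds, and Section 5 treats a common covariate distribution. Section 6 concludes. All proofs are in the Supplementary Material that follows it.

## 2. A brief review of the efficient score and a pairwise reformulation

### 2.1 Notations

The integers $1\le d<p$ and $q\ge2$ are fixed and known, and $N\to\infty$. Unless we say otherwise, either $n$ or $m$ may stay bounded. The letters $C$ and $c$ denote positive constants. Order symbols and limits hold along every sequence of models satisfying the stated conditions with fixed constants, so they are uniform over such models.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathrm{var}(Z)=E|Z-EZ|^2$, $a^{\otimes2}=aa^{\mathrm T}$, and $\mathbf e_l$ for the $l$th unit vector. For functions on $\mathbb R^d$, $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. The norms $\|\cdot\|_{q,\infty}$ and $\|\cdot\|_{q,2}$ are the largest $L_\infty$ and $L_2$ norms of the weak derivatives of order at most $q$.

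Like ZXZ, we take the upper block of $\beta$ to be $I_d$. We call the lower block $\theta_0$, and identify $(p-d)\times d$ matrices with vectors of length $k=(p-d)d$. Thus $\theta_0$ is their $\mathrm{vecl}(\beta)$. Split $x$ into its first $d$ coordinates $v$ and the remaining coordinates $u$, and put

$$z_\theta=v+\theta^{\mathrm T}u,\qquad z=z_{\theta_0}=\beta^{\mathrm T}x.$$

### 2.2 Recasting the estimating equations through pairwise differences

The observations $O_{ij}=(x_{ij},Y_{ij})$, $i\le n$, $j\le m$, are independent. Those on machine $j$ have a common law, with expectation $E_j$, under which

$$Y=g_j(z)+\varepsilon,\qquad E_j(\varepsilon\mid x)=0,\qquad w_j(x)=1/E_j(\varepsilon^2\mid x).$$

By Ma and Zhu (2014), the efficient score on this machine is $S_j=\varepsilon w_j(x)\tilde x_j$, where

$$\tilde x_j=\mathrm{vec}\left[\left\{u-\frac{E_j(w_ju\mid z)}{E_j(w_j\mid z)}\right\}\nabla g_j(z)^{\mathrm T}\right].$$

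Let $H_j=E_jS_j^{\otimes2}$ and $\bar H=m^{-1}\sum_jH_j$. Information adds over independent samples with unrelated nuisance functions, so the efficiency bound is $\bar H^{-1}/N$. For identically distributed machines, this is the usual pooled bound.

Evaluating $S_j$ requires several function estimates on every machine. We use simpler moments. Let $\phi_1,\phi_2,\ldots$ list the products of $\exp(-|x|^2)$ with the monomials in $x$, and let $\phi=(\phi_1,\ldots,\phi_L)^{\mathrm T}$. With $\pi_{j,\theta}$ the density of $z_\theta$, define

$$M_j(\theta)=E_j\big[\pi_{j,\theta}(z_\theta)\,\mathrm{cov}_j\{Y,\phi(x)\mid z_\theta\}\big],\qquad D_j=\nabla M_j(\theta_0)\in\mathbb R^{L\times k}.$$

The model gives $M_j(\theta_0)=0$. Let $K_h(s)=h^{-d}K(s/h)$ for a kernel $K$. For two observations $i,l$ on the same machine, put

$$\Gamma_{il}(\theta,h)=(Y_i-Y_l)\{\phi(x_i)-\phi(x_l)\}K_h(z_{i,\theta}-z_{l,\theta}).$$

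Each machine divides its data into folds $\mathcal I_1$ and $\mathcal I_2$, of sizes $n_1$ and $n_2$. For $e=1,2$, it can compute

$$\hat M_{j,e}(\theta,h)=\frac{1}{n_e(n_e-1)}\sum_{i<l;\ i,l\in\mathcal I_e}\Gamma_{il}(\theta,h),\qquad \hat D_{j,e}(\theta,h)=\nabla_\theta\hat M_{j,e}(\theta,h).\tag{2.1}$$

These statistics have no random denominator. The first has bias $O(h^{2q})$, even when most machines have no pair of indices within distance $h$.

## 3. The first distributed algorithm with quadratic convergence

### 3.1 The first communication efficient algorithm

Let $n\ge4$ and $n_1=\lfloor n/2\rfloor$. Fix $L$ and a pilot bandwidth $b$, and set

$$h=(Nn)^{-1/(4q+d)},\qquad \rho=N^{-1/2}+h^{2q}.$$

Given an initial value $\theta^{(0)}$ of accuracy $\delta$, let $\delta_t=\delta^{2^t}+\rho$. Round $t\ge1$ has three steps.

1. The center rounds $\theta^{(t-1)}$ to a nearest point $\theta$ of the lattice $\delta_{t-1}\mathbb Z^k$, and broadcasts $\theta$.
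2. Machine $j$ computes $A_j=\hat D_{j,1}(\theta,b)^{\mathrm T}$, and returns $A_j\hat M_{j,2}(\theta,h)$ and $A_j\hat D_{j,2}(\theta,h)\Pi_j$.
3. The center averages these messages over $j$ to obtain $\hat\Psi$ and $\hat J$, respectively, and sets
$$\theta^{(t)}=\theta-\hat J^{-1}\hat\Psi.\tag{3.1}$$

If $\hat J$ is singular, we set $\theta^{(t)}=\theta$. In the *matrix version*, $\Pi_j=I_k$. In the *vector version*, $\Pi_j=k\,\mathbf e_l^{\otimes2}$, where each machine draws $l$ independently and uniformly from $\{1,\ldots,k\}$. A machine then sends only $2k$ numbers and one index. In both versions, it performs $O(n^2)$ operations per round, as in ZXZ.

### 3.2 Theoretical properties of the first algorithm

We use the following conditions, with constants $B\ge1$ and $\lambda,R>0$ that do not depend on $j$.

(A1) *(The Kernel)* $K$ is even, continuously differentiable, and compactly supported. It integrates to one, and its moments of orders $1,\ldots,2q-1$ vanish.

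(A2) *(The Covariate)* $E_j|x|^4\le B$. Given $u$, the vector $v$ has a density $f_j(\cdot\mid u)$ with $\|f_j(\cdot\mid u)\|_{q,\infty}+\|f_j(\cdot\mid u)\|_{q,2}\le B$.

(A3) *(The Link and the Variance)* $\|g_j\|_{q,\infty}\le B$ and $B^{-1}\le w_j\le B$.

(A4) *(The Information)* $\theta_0\in\Theta=[-R,R]^k$ and $\bar H\ge\lambda I_k$.

(A5) *(The Initial Value)* $|\theta^{(0)}-\theta_0|=O_p(\delta)$ for a known sequence $\delta\to0$.

Condition (A4) concerns only the average information, so no single machine has to identify $\theta_0$. Condition (A5) allows any rate.

Condition (A2) is not nested with conditions (C2)–(C4) of ZXZ. It asks for a smooth conditional density on all of $\mathbb R^d$, whereas they ask for smoothness of the index density and certain conditional moments. On the other hand, it needs no lower bound on a density, and four moments replace sub-Gaussian tails. It covers nondegenerate normal covariates, and $u$ may be discrete.

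**Theorem 1.** *Assume (A1)–(A5) and $n\ge4$. There is a constant $L_0$ such that, for every fixed $L\ge L_0$, every sufficiently small fixed $b>0$, and every fixed $t\ge1$, the matrix version satisfies*

$$|\theta^{(t)}-\theta_0|=O_p\big\{\delta^{2^t}+N^{-1/2}+(Nn)^{-2q/(4q+d)}\big\}.$$

*The vector version satisfies the same bound if $m\to\infty$ and either $\delta=O(n^{-1/2})$ or $m\ge n$.*

Taking $\delta=n^{-1/2}$ gives (1.3). When $N$ is polynomial in $n$, the first term is at most $N^{-1/2}$ once $t\ge\log_2(\log N/\log n)$. The corresponding requirement for (1.2) is $t\ge\log N/\log n-1$. The condition $m\to\infty$ costs nothing in this comparison, because for bounded $m$ the initial value is already root-$N$ consistent.

The last term is governed by the identity

$$Nh^{4q}=(nh^d)^{-1}=(N^d/n^{4q})^{1/(4q+d)}.\tag{3.2}$$

It is therefore $O(N^{-1/2})$ exactly when $N=O(n^{4q/d})$.

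To compare this range with that of ZXZ, let $\tilde h$ be the bandwidth of their local linear fit. Even at the true $\beta$, a given leave-one-out window is empty with probability at least $(1-C\tilde h^d)^{n-1}$. Their fit is thus defined with probability tending to one only if $n\tilde h^d\to\infty$. Their condition (C6) includes $N\tilde h^{4q-2}\to0$, and the two together give $N=o(n^{(4q-2)/d})$. For a single index and $q=2$, the root-$N$ range grows from $N=o(n^6)$ to $N=O(n^8)$.

We next remove the need for an initial value, using a global form of (A4).

(A5′) *(The Identifiability)* $m^{-1}\sum_jE_j[\mathrm{var}_j\{g_j(z)\mid z_\theta\}]\ge\lambda|\theta-\theta_0|^2$ for all $\theta\in\Theta$.

Let $\delta_*=N^{-1/\{4(k+d+2)\}}$, and let the grid $\mathcal G=\Theta\cap\delta_*\mathbb Z^k$ have $G$ points. Machine $j$ draws $\ell=\lceil N^{1/2}/m\rceil$ points $\vartheta_{ij}$ independently and uniformly from $\mathcal G$. At each, it reports the value of

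$$\hat Q_j(\theta)=\hat M_{j,1}(\theta,\delta_*)^{\mathrm T}\hat M_{j,2}(\theta,\delta_*).$$

The center takes $\theta^{(0)}$ to be a minimizer over $\mathcal G$ of

$$\hat Q(\theta)=\frac{G}{m\ell}\sum_{j=1}^m\sum_{i=1}^{\ell}1(\vartheta_{ij}=\theta)\,\hat Q_j(\theta).$$

**Theorem 2.** *Assume (A1)–(A4), (A5′), and $n\ge4$, and choose $L$ and $b$ as in Theorem 1. Then $|\theta^{(0)}-\theta_0|=O_p(\delta_*)$, and the first algorithm has error $O_p(\rho)$ after $1+\lceil\log_2(k+d+2)\rceil$ further rounds. If $m\ge n$, then $\ell=1$ and the vector version may be used.*

The number of rounds is thus bounded, even if $n$ is fixed and $m\to\infty$.

## 4. The second distributed algorithm with efficient solutions

### 4.1 The second communication efficient algorithm

One more round, with different matrices $A_j$, gives efficiency. Start from a root-$N$ consistent estimate, such as the one from Section 3, and round it to a nearest point $\theta\in N^{-1/2}\mathbb Z^k$. Split the data again with $n_1=\lceil n^{1/2}\rceil$, and let $b=n_1^{-1/(d+2)}$. Machine $j$ computes

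$$\hat\psi_i=\frac1{n_1-1}\sum_{l\in\mathcal I_1\setminus\{i\}}\Gamma_{il}(\theta,b),\qquad \hat\Omega_j=\frac1{n_1}\sum_{i\in\mathcal I_1}\hat\psi_i^{\otimes2},$$

and uses

$$A_j=\hat D_{j,1}(\theta,b)^{\mathrm T}(\hat\Omega_j+L^{-1}I_L)^{-1}.$$

The messages and the update (3.1) are otherwise unchanged, and we call the result $\hat\theta$. The message length does not depend on $L$, and no variance function is specified or estimated.

### 4.2 Theoretical properties of the second algorithm

We add one condition.

(A6) *(The Errors)* $E_j(\varepsilon^4\mid x)\le B$, and $|w_j(x)-w_j(x')|\le B|x-x'|^{\varsigma}$ for a fixed $\varsigma\in(0,1]$.

**Theorem 3.** *Assume (A1)–(A4), (A6), and $N=o(n^{4q/d})$. For the vector version, assume also $m\to\infty$. If $L\to\infty$ sufficiently slowly, then $\hat J-\bar H=o_p(1)$ and*

$$\hat\theta-\theta_0=\bar H^{-1}\frac1N\sum_{j=1}^m\sum_{i=1}^nS_j(O_{ij})+o_p(N^{-1/2}).$$

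*In particular,*

$$N^{1/2}\bar H^{1/2}(\hat\theta-\theta_0)\to\mathcal N(0,I_k)\quad\text{in distribution}.\tag{4.1}$$

The admissible growth of $L$ does not depend on the unknown functions. Because $\hat J$ estimates $\bar H$, confidence regions need no further communication.

The next theorem shows that neither the rate $\rho$ nor the range in Theorem 3 can be improved. Let $\mathcal P$ be the class of models satisfying (A2)–(A4), (A5′), and (A6).

**Theorem 4.** *Let $B$ be sufficiently large and $\lambda$ sufficiently small, and consider arbitrary estimates $\hat\theta$ based on all observations and their machine labels.*

1. *There is $c>0$ such that, for all $n,m\ge1$,*
$$\inf_{\hat\theta}\sup_{\mathcal P}\mathrm{pr}\big[|\hat\theta-\theta_0|\ge c\{N^{-1/2}+(Nn)^{-2q/(4q+d)}\}\big]\ge1/4.$$
2. *If $N/n^{4q/d}$ does not tend to zero, then no estimate satisfies (4.1) uniformly over $\mathcal P$.*

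Hence, uniformly efficient estimation is possible exactly when $m=o(N^{1-d/(4q)})$. Limited communication affects neither this threshold nor, for $n\ge4$, the minimax rate.

## 5. The third distributed algorithm under a common covariate distribution

The proof of Theorem 4 perturbs the link and the covariate distribution of each machine in the same way. This is no longer possible if $x$ has the same unknown law on all machines, which we now assume. The links and variance functions may still differ.

If $m<n^2$, we use the preceding algorithms unchanged. If $m\ge n^2$, each machine sends the center, once, the last observation $(x_j^\circ,Y_j^\circ)$ of its second fold. Let

$$h_0=n^{-2/(2q+d)},\qquad h_1=m^{-2/(4q+d)}.$$

Together with $\theta$, the center sends machine $j$ the $L$-vector

$$U_j=\frac1{m-1}\sum_{l\ne j}Y_j^\circ\{\phi(x_j^\circ)-\phi(x_l^\circ)\}(K_{h_1}-K_{h_0})(z^\circ_{j,\theta}-z^\circ_{l,\theta}).$$

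The machine uses $\hat M_{j,2}(\theta,h_0)+U_j$ in place of $\hat M_{j,2}(\theta,h)$. We leave $A_j$ and $\hat J$ unchanged, and replace $\rho$ by $N^{-1/2}$ in $\delta_t$.

**Theorem 5.** *Suppose that $x$ has the same law on all machines, and use the above modification.*

1. *If $4q\ge3d$, then under the conditions of Theorem 1,*
$$|\theta^{(t)}-\theta_0|=O_p(\delta^{2^t}+N^{-1/2}).$$
2. *If $4q>3d$, then Theorem 3 holds with $N=o(n^{4q/d})$ replaced by $n\to\infty$.*

Combined with Theorem 2, this gives the root-$N$ rate in a bounded number of rounds, with four observations per machine and any number of machines. Efficiency holds however slowly $n$ diverges. Condition (C6) of ZXZ forces $4q-2>2d$, which for integer $q$ implies $4q\ge3d$ whenever $d\le5$.

## 6. Conclusion

Pairwise differences allow the central mean subspace to be estimated without estimating a function on each machine. The resulting iteration converges quadratically and attains the minimax rate under heterogeneity. One extra round gives efficiency whenever uniform efficiency is possible. With a common covariate distribution and enough smoothness, the number of machines is unrestricted.

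Our results are asymptotic, and we have not studied the algorithms numerically. The dimension $p$ is fixed and $L_0$ may grow quickly with it, so the sparse results of ZXZ are not covered. The third algorithm discloses one observation per machine, and we do not know whether $4q\ge3d$ is necessary for messages of that size.

## Supplementary Material

We omit $j$ when considering one machine, and write $\Delta=\theta-\theta_0$, $\pi=\pi_{\theta_0}$, and

$$\xi=\pi(z)[\phi(x)-E\{\phi(x)\mid z\}].$$

Constants may depend on $L$, except in Lemmas 2 and 3 and in Steps 3 and 4 of Section S4.

### S1. Preliminary lemmas

For an integrable $a(O)$ with $\bar a(x)=E(a\mid x)$, let

$$r_{a,\theta}(s)=E\{\bar a(s-\theta^{\mathrm T}u,u)f(s-\theta^{\mathrm T}u\mid u)\}=\pi_\theta(s)E(a\mid z_\theta=s).$$

Let $\mathcal A$ consist of the products $a_1a_2a_3$ with $a_1\in\{1,Y\}$, $a_2\in\{1,\phi_1,\ldots,\phi_L\}$, and $a_3\in\{1,u_1,\ldots,u_{p-d}\}$. By (A2), (A3), the Leibniz rule, and Minkowski's inequality, every $a\in\mathcal A$ satisfies

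$$\begin{gathered}\|r_{a,\theta}\|_{q,\infty}+\|r_{a,\theta}\|_{q,2}+\|r_{a^2,\theta}\|_\infty+Ea^2\le C,\\ \|r_{a,\theta}-r_{a,\theta_0}\|_\infty\le C|\Delta|.\end{gathered}\tag{S.1}$$

In this section, $h\in(0,1]$ is arbitrary. By (A1), the Fourier transform of $K$ at $\omega$ differs from one by at most $C\min(1,|\omega|^{2q})$. Let $r,r'$ be two of the functions $r_{a,\theta}$ with $a\in\mathcal A$, and let $\partial$ be a first partial derivative. Plancherel's identity and the Cauchy–Schwarz inequality give the first two bounds below, and Taylor's formula gives the third:

$$\begin{gathered}|\langle r,K_h*r'-r'\rangle|\le Ch^{2q},\qquad |\langle r,K_h*\partial r'-\partial r'\rangle|\le Ch^{2q-1},\\ \|K_h*r-r\|_\infty\le Ch^q.\end{gathered}\tag{S.2}$$

For independent $O_i$ and square integrable $F_{il}=F_{il}(O_i,O_l)$, Hoeffding's decomposition gives

$$\mathrm{var}\Big(\sum_{i\ne l}F_{il}\Big)\le\sum_iE\Big|\sum_{l\ne i}E(F_{il}+F_{li}\mid O_i)\Big|^2+2\sum_{i\ne l}E|F_{il}|^2.\tag{S.3}$$

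The last sum bounds the variance of the degenerate part.

**Lemma 1.** *Assume (A1)–(A3). Let $\hat M$ and $\hat D$ be given by (2.1), on a fold of size $\nu\ge2$ and at a nonrandom $\theta$.*

*(a) $\nabla M$ is bounded and Lipschitz, $M(\theta_0)=0$, and $D=-E(\xi\tilde x^{\mathrm T})$.*

*(b) The following bounds hold:*

$$|E\hat M-M(\theta)|\le Ch^{2q},\qquad \mathrm{var}(\hat M)\le C(\nu^{-1}+\nu^{-2}h^{-d}),$$

$$|E\hat D-D|\le C(h^{2q-1}+|\Delta|),\qquad \mathrm{var}(\hat D)\le C(\nu^{-1}+\nu^{-2}h^{-d-2}).$$

*(c) Let $\psi(O_1)=E(\Gamma_{12}\mid O_1)$. Then $E|\Gamma_{12}|^2\le Ch^{-d}$, $E|\psi-\varepsilon\xi|^2\le C(h^2+|\Delta|^2)$, and*

$$\mathrm{var}\Big(\hat M-\nu^{-1}\sum_i\varepsilon_i\xi_i\Big)\le C\{\nu^{-1}(h^2+|\Delta|^2)+\nu^{-2}h^{-d}\}.$$

*Proof.* (a) Let $E'$ integrate over an independent copy $u'$ of $u$. Then $M(\theta)=E(\phi e_\theta)$, where

$$\begin{aligned}e_\theta(x)&=g(z)\pi_\theta(z_\theta)-r_{Y,\theta}(z_\theta)\\&=E'\Big(\big[g(z)-g\{z+\Delta^{\mathrm T}(u-u')\}\big]f\{v+\theta^{\mathrm T}(u-u')\mid u'\}\Big).\end{aligned}\tag{S.4}$$

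This function vanishes at $\theta_0$. Since $q\ge2$, its gradient in $\theta$ is bounded by $C(1+|u|)$ and has Lipschitz constant at most $C(1+|u|^2)$. The first two claims follow.

At $\theta_0$, the derivative of $e_\theta$ in direction $\alpha$ is $-\pi(z)\zeta$, where $\zeta=\{u-E(u\mid z)\}^{\mathrm T}\alpha\nabla g(z)$. As $E(\zeta\mid z)=0$, we have $D\alpha=-E(\xi\zeta)$. Finally, $\zeta-\tilde x^{\mathrm T}\alpha$ is a function of $z$, and $E(\xi\mid z)=0$.

(b) Since $K$ is even,

$$E\hat M=E\big[Y_1\{\phi(x_1)-\phi(x_2)\}K_h(z_{1,\theta}-z_{2,\theta})\big].\tag{S.5}$$

This equals $\langle r_{Y\phi,\theta},K_h*\pi_\theta\rangle-\langle r_{Y,\theta},K_h*r_{\phi,\theta}\rangle$. Removing the convolutions gives $M(\theta)$, so (S.2) yields the first bias bound.

Each entry of $\hat M$ or $\hat D$ is a fixed linear combination of averages, over $i\ne l$, of terms

$$F_{il}=a(O_i)a'(O_l)\kappa(z_{i,\theta}-z_{l,\theta}),\qquad a,a'\in\mathcal A.$$

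Here $\kappa=K_h$ for $\hat M$ and $\kappa=\partial K_h$ for $\hat D$. We have $EF_{il}=\langle r_{a,\theta},\kappa*r_{a',\theta}\rangle$ and $\partial K_h*r=K_h*\partial r$. By (S.2), $E\hat D=\nabla E\hat M$ converges as $h\to0$, uniformly in $\theta$ and at rate $h^{2q-1}$. Its limit must be $\nabla M(\theta)$, and (a) gives the second bias bound.

For both choices of $\kappa$, (S.1) gives $\|\kappa*r_{a,\theta}\|_\infty\le C$. Hence $E(F_{il}\mid O_i)$ and $E(F_{il}\mid O_l)$ have bounded second moments. Also,

$$EF_{il}^2\le Ea^2\,\|r_{a'^2,\theta}\|_\infty\|\kappa\|_2^2,$$

where $\|\kappa\|_2^2$ is $O(h^{-d})$ for $\hat M$ and $O(h^{-d-2})$ for $\hat D$. The variance bounds follow from (S.3).

(c) The bound on $E|\Gamma_{12}|^2$ follows from the last display. Next,

$$\psi=Y\phi\,(K_h*\pi_\theta)-Y(K_h*r_{\phi,\theta})-\phi\,(K_h*r_{Y,\theta})+K_h*r_{Y\phi,\theta},$$

with the convolutions evaluated at $z_\theta$. By (S.1) and (S.2), each $(K_h*r_{a,\theta})(z_\theta)$ is within $C\{h+|\Delta|(1+|u|)\}$ of $r_{a,\theta_0}(z)$. These replacements turn $\psi$ into $\varepsilon\xi$, because $r_{Y,\theta_0}=g\pi$ and $r_{Y\phi,\theta_0}=g\,r_{\phi,\theta_0}$. The second claim follows from $E(Y^2\mid x)\le C$.

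The linear part of $\hat M$ is $\nu^{-1}\sum_i\{\psi(O_i)-E\psi\}$, and its degenerate part has variance $O(\nu^{-2}h^{-d})$. This proves the last claim. ∎

**Lemma 2.** *The following statements hold uniformly over laws satisfying (A2).*

*(a) $\sup_{\theta\in\Theta}\mathrm{pr}\{\pi_\theta(z_\theta)\le\eta\}\to0$ as $\eta\to0$.*

*(b) Consider a family of functions that is equicontinuous on compact sets and bounded in absolute value by $C(1+|x|)$. For each $\gamma>0$, there are $L_\gamma$ and $C_\gamma$ with the following property. If $L\ge L_\gamma$, every member $a$ has a vector $y\in\mathbb R^L$ with $|y|\le C_\gamma$ and $E(a-y^{\mathrm T}\phi)^2\le\gamma^2$.*

*Proof.* The probability in (a) is at most $CT^{-4}+C\eta T^d$ for every $T>0$, as one sees by separating $|z_\theta|>T$ from $|z_\theta|\le T$.

For (b), multiply $a$ by a fixed continuous cutoff with values in $[0,1]$, equal to one for $|x|\le T$ and to zero for $|x|\ge T+1$. The change has second moment $O(T^{-2})$. By the Arzelà–Ascoli theorem, the truncated functions have a finite net of any given radius in the supremum norm. The $\phi_l$ span the same space as rescaled Hermite functions, and this space is uniformly dense among continuous functions vanishing at infinity. Approximating the finitely many elements of the net proves the claim. ∎

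**Lemma 3.** *Under (A2)–(A4), there are $L_0$ and $c>0$ such that $m^{-1}\sum_jD_j^{\mathrm T}D_j\ge cI_k$ for all $L\ge L_0$. If (A5′) also holds, then*

$$Q(\theta):=m^{-1}\sum_j|M_j(\theta)|^2\ge c|\Delta|^2\qquad\text{for all }\theta\in\Theta.$$

*Proof.* For the first claim, take $\theta=\theta_0$, a unit vector $\alpha$, and $\zeta_j=\{u-E_j(u\mid z)\}^{\mathrm T}\alpha\nabla g_j(z)$. Weighted least squares gives

$$\alpha^{\mathrm T}H_j\alpha=\min_FE_j\big[w_j\{u^{\mathrm T}\alpha\nabla g_j(z)-F(z)\}^2\big]\le BE_j\zeta_j^2.\tag{S.6}$$

For the second claim, take $\theta\ne\theta_0$, $\alpha=\Delta/|\Delta|$, and $\zeta_j=[E_j\{g_j(z)\mid z_\theta\}-g_j(z)]/|\Delta|$.

In both cases, $m^{-1}\sum_jE_j\zeta_j^2\ge\lambda/B$. Moreover, $\zeta_j$ is obtained by centering, given $z_\theta$, a variable bounded by $C|u|$. In the second case, this variable is $\{g_j(z_\theta)-g_j(z)\}/|\Delta|$. Hence $E_j\zeta_j^4\le C$.

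Put $a_j=\pi_{j,\theta}(z_\theta)\zeta_j$. For a small fixed $\eta$, the Cauchy–Schwarz inequality and Lemma 2(a) give

$$m^{-1}\sum_jE_ja_j^2\ge\eta^2\Big[\lambda/B-C\max_j\mathrm{pr}_j\{\pi_{j,\theta}(z_\theta)\le\eta\}^{1/2}\Big]\ge c_*>0.$$

By (S.4), in both cases,

$$a_j=E'\Big[f_j\{v+\theta^{\mathrm T}(u-u')\mid u'\}\int_0^1(u-u')^{\mathrm T}\alpha\nabla g_j\{z+s\Delta^{\mathrm T}(u-u')\}\,ds\Big].$$

These functions are bounded by $C(1+|x|)$ and are uniformly Lipschitz on compact sets. Lemma 2(b) therefore gives $E_ja_j^2\le C_\gamma|E_j(\phi a_j)|+C\gamma$.

Choose $\gamma$ with $C\gamma=c_*/2$ and average over $j$. We obtain $m^{-1}\sum_j|E_j(\phi a_j)|^2\ge c$. Finally, $|E_j(\phi a_j)|$ equals $|D_j\alpha|$ in the first case and $|M_j(\theta)|/|\Delta|$ in the second. ∎

### S2. Proof of Theorem 1

First, let $\theta$ be nonrandom with $\Delta\to0$, and let $T(\theta)$ be the result of (3.1). Put $J_A=m^{-1}\sum_jA_jD_j$. Let $\mu=0$ for the matrix version and $\mu=m^{-1/2}$ for the vector version.

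Lemma 1 gives $E|A_j|^2\le C$, so $m^{-1}\sum_j|A_j|^2=O_p(1)$. Condition on all first folds, and recall that $(Nnh^d)^{-1}=h^{4q}$. By Lemma 1 and independence across machines, $\hat\Psi-J_A\Delta$ has conditional mean $O_p(|\Delta|^2+h^{2q})$ and conditional variance $O_p(N^{-1}+h^{4q})$.

Since $E\Pi_j=I_k$, the matrix $\hat J-J_A$ has conditional mean $O_p(|\Delta|+h^{2q-1})$. The variance of $\hat D_{j,2}\Pi_j$ is at most $C\,\mathrm{var}(\hat D_{j,2})$, plus a constant in the vector version. The conditional variance of $\hat J$ is thus $O_p(N^{-1}+h^{4q-2}+\mu^2)$. Therefore,

$$\begin{aligned}\hat\Psi-J_A\Delta&=O_p(|\Delta|^2+\rho),\\ \hat J-J_A&=O_p(|\Delta|+N^{-1/2}+h^{2q-1}+\mu).\end{aligned}\tag{S.7}$$

This argument uses only that $n_2\ge n/2$ and that $A_j$ is a function of the first fold with bounded second moment.

For fixed $b$, Lemma 1 also gives $\mathrm{var}(J_A)=O(N^{-1})$ and

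$$\Big|EJ_A-m^{-1}\sum_jD_j^{\mathrm T}D_j\Big|\le C(b^{2q-1}+|\Delta|),$$

where $C$ does not depend on $b$. By Lemma 3, if $b$ is small, the smallest singular value of $\hat J$ is bounded away from zero with probability tending to one. On that event,

$$T(\theta)-\theta_0=\hat J^{-1}\{(\hat J-J_A)\Delta-(\hat\Psi-J_A\Delta)\}.\tag{S.8}$$

Using $h^{2q-1}|\Delta|\le|\Delta|^2+h^{4q-2}$ and $h^{4q-2}\le\rho$, we obtain

$$|T(\theta)-\theta_0|=O_p(|\Delta|^2+\rho+\mu|\Delta|).\tag{S.9}$$

Now suppose that $|\theta^{(t-1)}-\theta_0|=O_p(\delta_{t-1})$, which holds for $t=1$. With probability arbitrarily close to one, the rounded value lies among the points of $\delta_{t-1}\mathbb Z^k$ within $C\delta_{t-1}$ of $\theta_0$. These form a nonrandom set of bounded cardinality. Applying (S.9) to each of them gives

$$|\theta^{(t)}-\theta_0|=O_p(\delta_{t-1}^2+\rho+\mu\delta_{t-1}).$$

If $\delta=O(n^{-1/2})$, then $\mu\delta_{t-1}=O(\rho)$. If $m\ge n$, then $\mu\delta_{t-1}\le\delta_{t-1}^2+m^{-1}\le\delta_{t-1}^2+N^{-1/2}$. In every case of the theorem, the error is therefore $O_p(\delta_t)$, which completes the induction. ∎

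### S3. Proof of Theorem 2

By Lemma 1 and independence of the folds,

$$E\hat Q_j(\theta)=|M_j(\theta)|^2+O(\delta_*^{2q}),\qquad E\hat Q_j(\theta)^2\le C\delta_*^{-2d},\qquad \mathrm{var}\{\hat Q_j(\theta)\}\le C\delta_*^{-2d}/n.$$

Given the data, $\hat Q(\theta)$ has mean $m^{-1}\sum_j\hat Q_j(\theta)$ and variance at most $G(m^2\ell)^{-1}\sum_j\hat Q_j(\theta)^2$. As $m\ell\ge N^{1/2}$, its unconditional variance is at most $CG\delta_*^{-2d}N^{-1/2}$. Since $G\le C\delta_*^{-k}$,

$$E\max_{\mathcal G}|\hat Q-E\hat Q|^2\le CG^2\delta_*^{-2d}N^{-1/2}\le C\delta_*^4.$$

Thus $\max_{\mathcal G}|\hat Q-Q|=O_p(\delta_*^2)$. Some grid point lies within $k^{1/2}\delta_*$ of $\theta_0$, so Lemma 1(a) gives $\min_{\mathcal G}Q\le C\delta_*^2$. By Lemma 3,

$$c|\theta^{(0)}-\theta_0|^2\le Q(\theta^{(0)})=O_p(\delta_*^2).$$

Finally, $\delta_*^{2^t}\le N^{-1/2}$ when $2^t\ge2(k+d+2)$, and Theorem 1 applies. ∎

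### S4. Proof of Theorem 3

The hypothesis implies $n\to\infty$, and (3.2) gives $h^{2q}=o(N^{-1/2})$. Define

$$\Omega_j=E_j(\varepsilon\xi)^{\otimes2},\qquad A_j^*=D_j^{\mathrm T}(\Omega_j+L^{-1}I_L)^{-1},\qquad J^*=m^{-1}\sum_jA_j^*D_j.$$

In the first two steps, $L$ is fixed and $\theta$ is nonrandom with $\Delta=O(N^{-1/2})$.

*Step 1: the estimated weights.* Lemma 1(b) and $n_1b^{d+2}=1$ give $E|\hat D_{j,1}-D_j|^2\to0$. Given $O_i$, the vector $\hat\psi_i$ averages independent terms with mean $\psi(O_i)$. By Lemma 1(c),

$$E|\hat\psi_i-\varepsilon_i\xi_i|^2\le C\{(n_1b^d)^{-1}+b^2+|\Delta|^2\}\to0.$$

As $\xi$ is bounded and $E\varepsilon^4\le B$, it follows that $E|\hat\Omega_j-\Omega_j|\to0$. The two regularized inverses are bounded, and they differ by at most $C\min(1,|\hat\Omega_j-\Omega_j|)$. Hence $\max_jE|A_j-A_j^*|^2\to0$.

*Step 2: a linear expansion.* Let $\bar\psi_j$ be the average of $\varepsilon\xi$ over the second fold of machine $j$, and condition on the first folds. By Lemma 1, the vector

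$$\hat\Psi-J_A\Delta-m^{-1}\sum_jA_j\bar\psi_j\tag{S.10}$$

has mean $O_p(|\Delta|^2+h^{2q})$ and variance $O_p\{(h^2+|\Delta|^2)/N+h^{4q}\}$. It is therefore $o_p(N^{-1/2})$.

The $\bar\psi_j$ are independent and centered, and are independent of the first folds. By Step 1, $m^{-1}\sum_j(A_j-A_j^*)\bar\psi_j$ has second moment $o(N^{-1})$. Step 1 and (S.7) also give $\hat J=J^*+o_p(1)$. Provided that $(J^*)^{-1}$ is bounded, (S.8) yields

$$T(\theta)-\theta_0=-(J^*)^{-1}m^{-1}\sum_jA_j^*\bar\psi_j+o_p(N^{-1/2}).\tag{S.11}$$

The leading term does not depend on $\theta$. By the lattice argument of Section S2, both (S.11) and $\hat J=J^*+o_p(1)$ hold at the random starting point.

*Step 3: approximation of the efficient score.* Let $\gamma_L^2$ be the supremum of $E|A^*\varepsilon\xi+S|^2$ over all admissible laws of one machine. We show that $\gamma_L\to0$ as $L\to\infty$.

By Lemma 1(a), $E(\varepsilon\xi S^{\mathrm T})=-D$. For a unit vector $\alpha$, the vector $y=-(A^*)^{\mathrm T}\alpha$ thus minimizes

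$$E(y^{\mathrm T}\varepsilon\xi-\alpha^{\mathrm T}S)^2+|y|^2/L.$$

The first term is at most $BE(y^{\mathrm T}\xi-w\tilde x^{\mathrm T}\alpha)^2$. It therefore suffices to approximate $w\tilde x^{\mathrm T}\alpha$ by $y^{\mathrm T}\xi$ to any given accuracy, with a bound on $|y|$ that depends only on the accuracy.

The operator $\mathcal Ta=\pi(z)\{a-E(a\mid z)\}$ is bounded in $L_2$ and maps $\phi$ to $\xi$. Write $r_w=r_{w,\theta_0}$ and $r_{wu}=r_{wu,\theta_0}$, and let

$$a_\eta=\frac{w(x)\{u\,r_w(z)-r_{wu}(z)\}^{\mathrm T}\alpha\nabla g(z)}{r_w(z)\pi(z)+\eta}=\frac{r_w\,w\,\tilde x^{\mathrm T}\alpha}{r_w\pi+\eta}.$$

Since $E(w\tilde x\mid z)=0$, we have $\mathcal Ta_\eta=\pi a_\eta$. Using $r_w\ge\pi/B$ and $E|\tilde x|^4\le C$,

$$E(\mathcal Ta_\eta-w\tilde x^{\mathrm T}\alpha)^2=E\Big(\frac{\eta\,w\tilde x^{\mathrm T}\alpha}{r_w\pi+\eta}\Big)^2\le C\eta+C\,\mathrm{pr}\{\pi(z)\le\eta^{1/4}\}^{1/2}.$$

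By Lemma 2(a), this tends to zero uniformly as $\eta\to0$.

By (A2) and (A6), the functions $w$, $r_w$, and $r_{wu}$ are bounded and uniformly Hölder continuous. For fixed $\eta$, Lemma 2(b) therefore approximates $a_\eta$ by $y^{\mathrm T}\phi$ with bounded $y$. Applying $\mathcal T$ proves that $\gamma_L\to0$.

*Step 4: conclusion.* As $A^*D=-E(A^*\varepsilon\xi S^{\mathrm T})$, we have $|J^*-\bar H|\le C\gamma_L$. Hence $(J^*)^{-1}$ is bounded for large $L$, as Step 2 required. Moreover, the leading term of (S.11) differs from

$$Z=\bar H^{-1}N^{-1}\sum_{i,j}S_j(O_{ij})$$

by a sum of independent centered terms with second moment at most $C(\gamma_L^2+n_1/n)/N$.

Let $\mathcal E_N(L)$ be the supremum over models of

$$E\min\{1,\ N^{1/2}|\hat\theta-\theta_0-Z|+|\hat J-\bar H|\}.$$

We have shown that $\limsup_N\mathcal E_N(L)\le C\gamma_L$ for every large fixed $L$. Choose increasing integers $N_L$ such that $\mathcal E_N(L)\le C\gamma_L+1/L$ for $N\ge N_L$. Then $\mathcal E_N(L)\to0$ whenever $L\to\infty$ with $N\ge N_L$. Finally, $E_j|S_j|^4\le C$, so (A4) and Lyapunov's theorem give (4.1). ∎

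### S5. Proof of Theorem 4

*Step 1: two families of laws.* Let $f_0$ be an infinitely differentiable density on $\mathbb R^d$ that is supported on $[-1,1]^d$ and positive in its interior. Let $g_0$ be infinitely differentiable and compactly supported, with $|g_0|\le1/4$ and, for some $c_0>0$,

$$g_0(s)=c_0(s_1+s_2^2+\cdots+s_d^2)\quad\text{on }[-2,2]^d.$$

In all laws below, $v$ has density $f_0$ and $Y\in\{-1,1\}$. Take $0<h_*\le1$ and $0\le\tau\le c_1h_*^{2q}$, where $c_1\le\min(1,R)$ is a small constant. Put $a=(c_0\tau)^{1/2}$.

Under $P_\tau$, the vector $u$ is uniform on $[-1,1]^{p-d}$ and independent of $v$. The parameter is $\theta_0=\tau\mathbf e_1$ and the link is $g_0$, so $E(Y\mid x)=g_0(v)+a^2u_1$.

For the second family, choose an infinitely differentiable $\varphi$ supported in $(-1,1)^d$ with $\sum_{\iota\in\mathbb Z^d}\varphi^2(\cdot-\iota)=1$. For independent uniform signs $\sigma_\iota$, let

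$$\chi(v)=\sum_\iota\sigma_\iota\varphi(v/h_*-\iota).$$

Averaging over the signs gives $E_\sigma\chi(v)=0$ and $E_\sigma\chi(v)^2=1$. Also, $|\chi|\le C$ and $\|a\chi\|_{q,\infty}\le Cc_1^{1/2}$.

Under $P^\chi$, the parameter is $\theta_0=0$ and the link is $g_0+a\chi$. Given $v$, the vector $u$ has density $1+a\chi(v)u_1$ relative to the uniform law.

*Step 2: membership in $\mathcal P$.* Under $P^\chi$,

$$f(v\mid u)=f_0(v)\,\frac{1+a\chi(v)u_1}{1+au_1\langle f_0,\chi\rangle}.$$

For small $c_1$, both families have $|g|\le1/2$ and $w=1/\{1-g(z)^2\}$. Thus (A2), (A3), and (A6) hold for large $B$.

There is a small cube $\mathcal C$, centered at the origin of $\mathbb R^p$, on which the density of $(z_\theta,u)$ is bounded below for all $\theta\in\Theta$ and all these laws. We also take $\mathcal C$ so small that $s\pm\Delta^{\mathrm T}u\in[-2,2]^d$ for $(s,u)\in\mathcal C$. On this cube, functions odd in $u$ are orthogonal to functions even in $u$. Since $z=z_\theta-\Delta^{\mathrm T}u$, every function $F$ satisfies

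$$E\{g(z)-F(z_\theta)\}^2\ge c\int_{\mathcal C}\{g(s+\Delta^{\mathrm T}u)-g(s-\Delta^{\mathrm T}u)\}^2\,ds\,du.$$

The difference in the integrand is $2u^{\mathrm T}\Delta\nabla g_0(s)+O(c_1^{1/2}|\Delta|)$. The components of $\nabla g_0$ are linearly independent on $\mathcal C$, so the integral is at least $c|\Delta|^2$ for small $c_1$. This proves (A5′) for small $\lambda$. The same argument, applied to the minimum in (S.6), proves (A4). These bounds hold on each machine, so the machines may use different signs.

*Step 3: the divergence.* Let $\bar P$ be the law of all the data when each machine independently draws its own $\chi$ and then samples from $P^\chi$. We claim that there are constants $c_2\le1$ and $C_2$ such that

$$\mathrm{KL}(\bar P,P_\tau^{\otimes N})\le C_2N\tau^2\,nh_*^d\qquad\text{if }nh_*^d\le c_2.\tag{S.12}$$

Consider the conditional density of $(u,Y)$ given $v$, relative to the uniform law on $[-1,1]^{p-d}\times\{-1,1\}$. Under $P_\tau$, it is $1+Yg_0(v)+a^2Yu_1\ge3/4$. Under $P^\chi$, it is $(1+a\chi u_1)\{1+Yg_0(v)+aY\chi\}$. The ratio of the second to the first is

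$$1+a\chi(v)b_1+a^2\{\chi(v)^2-1\}b_2,\tag{S.13}$$

where $b_1$ and $b_2$ are bounded functions of the observation that do not involve the signs.

Condition on $v_1,\ldots,v_n$ on one machine; their law is the same under both hypotheses. Join $i$ and $l$ if $|v_i-v_l|_\infty<2h_*$. Different connected components involve disjoint sets of signs. Both conditional laws thus factorize over the components, and the divergences add.

The likelihood ratio of a component is the average over the signs of a product of terms (S.13). For a singleton, it is exactly one. For a component of size $\nu\ge2$, the terms $a\chi(v_i)b_1$ in the expansion of the product average to zero. All other nonconstant terms contain $a^2$, so the ratio is within $a^2C^\nu$ of one. Since the Kullback–Leibler divergence is at most the chi-squared divergence, the component contributes at most $a^4C^{2\nu}$.

Every component contains a spanning tree. By Cayley's formula, the expected number of components of size $\nu$ is at most

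$$\binom n\nu\nu^{\nu-2}(C'h_*^d)^{\nu-1}\le ne^\nu(C'nh_*^d)^{\nu-1},\qquad C'=4^d\|f_0\|_\infty.$$

For small $c_2$, summing over $\nu\ge2$ bounds the divergence on one machine by $Ca^4n^2h_*^d$. Summing over machines proves (S.12).

*Step 4: part 1.* Suppose that $N\ge n^{4q/d}$. Then (3.2) gives $nh^d\le1$ and $\rho\le2h^{2q}$. Take $h_*=c_2^{1/d}h$ and $\tau=ch^{2q}$. Because $Nnh^{4q+d}=1$, the divergence in (S.12) is at most $1/2$ for small $c$.

By Pinsker's inequality, the total variation distance is then at most $1/2$. Every estimate therefore errs by at least $\tau/2$, with probability at least $1/4$, under $P_\tau^{\otimes N}$ or under some model in the mixture $\bar P$.

If $N<n^{4q/d}$, then $\rho\le2N^{-1/2}$. Apply the same argument to $P_0^{\otimes N}$ and $P_\tau^{\otimes N}$ with $\tau=cN^{-1/2}$. Their divergence is at most $CN\tau^2$.

*Step 5: part 2.* Pass to a subsequence on which $N\ge cn^{4q/d}$. Take $h_*=(\eta/n)^{1/d}$ and $\tau=sN^{-1/2}$, with fixed $\eta\in(0,c_2]$ and $s\in(0,1]$. For each $\eta$, the constraint $\tau\le c_1h_*^{2q}$ holds if $s$ is small. By (S.12), the total variation distance between $\bar P$ and $P_\tau^{\otimes N}$ is at most $(C_2\eta)^{1/2}s$.

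Suppose that (4.1) holds uniformly. Convergence to a nondegenerate normal law is uniform over half-spaces. Hence the event $\{\mathbf e_1^{\mathrm T}\hat\theta\le0\}$ has probability tending to $1/2$ under $\bar P$. Since $\bar H\ge\lambda I_k$, its probability under $P_\tau^{\otimes N}$ is at most $\Phi(-s\lambda^{1/2})+o(1)$, where $\Phi$ is the standard normal distribution function. Therefore,

$$1/2-\Phi(-s\lambda^{1/2})\le(C_2\eta)^{1/2}s.$$

The left side is at least $c's$ for all $s\in(0,1]$, with $c'>0$ depending only on $\lambda$. Choosing $\eta<c'^2/C_2$ gives a contradiction. ∎

### S6. Proof of Theorem 5

If $m<n^2$, then $N<n^3$, and both claims follow from Theorems 1 and 3. By treating subsequences separately, we may assume that $m\ge n^2$. Then $m\ge N^{2/3}$ and $h_1\le h_0$.

Fix a nonrandom $\theta$ and condition on the first folds. For $l\ne j$, the vector $x_l^\circ$ has the covariate law of machine $j$. Thus (S.5) gives

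$$E\{\hat M_{j,2}(\theta,h_0)+U_j\}=E\hat M_{j,2}(\theta,h_1)=M_j(\theta)+O(h_1^{2q}).$$

Let $\kappa=K_{h_1}-K_{h_0}$, and let $F_{jl}$ be $A_j$ times the $l$th summand of $U_j$. By (S.2), $\|\kappa*r_{a,\theta}\|_\infty\le Ch_0^q$ on every machine. Hence the conditional expectation of $F_{jl}$ given either observation has second moment at most $C|A_j|^2h_0^{2q}$. As in Lemma 1, $E|F_{jl}|^2\le C|A_j|^2h_1^{-d}$. By (S.3), the conditional variance of $m^{-1}\sum_jA_jU_j$ is

$$O_p\{h_0^{2q}/m+(m^2h_1^d)^{-1}\}.$$

Put $V=(Nnh_0^d)^{-1}+h_0^{2q}/m+(m^2h_1^d)^{-1}$. The variance of a sum of two terms is at most twice the sum of their variances. By Lemma 1, the modified $\hat\Psi-J_A\Delta$ therefore has conditional variance $O_p(N^{-1}+V)$. The modified vector (S.10) has conditional variance $O_p\{(h_0^2+|\Delta|^2)/N+V\}$. Both have conditional mean $O_p(|\Delta|^2+h_1^{2q})$.

Our bandwidths satisfy

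$$(Nnh_0^d)^{-1}=h_0^{2q}/m=N^{-1}n^{-(2q-d)/(2q+d)},$$

$$(m^2h_1^d)^{-1}=h_1^{4q}\le N^{-16q/(12q+3d)}.$$

Thus $V+h_1^{4q}=O(N^{-1})$ under the conditions of part 1, and $V+h_1^{4q}=o(N^{-1})$ under those of part 2.

For part 1, the first bound in (S.7) now holds with $N^{-1/2}$ in place of $\rho$, and the second is unchanged. Also, $4q\ge\max(8,3d)\ge d+4$, so $h^{4q-2}\le N^{-1/2}$. The remainder of Section S2 applies with $N^{-1/2}$ in place of $\rho$.

For part 2, we have $h_0\to0$, so (S.10) is again $o_p(N^{-1/2})$. Apart from ensuring $n\to\infty$, this was the only use of $N=o(n^{4q/d})$ in Section S4. ∎
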